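# Smoothed complexity of semismooth support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris and Munson trained the two-norm support vector machine by applying Newton's method to a Fischer-Burmeister system, and observed that the iteration count did not grow with the number of observations. This paper proves a bound of that kind. Take any $m$ points in the unit ball of $\Re^f$ and add independent Gaussian noise of standard deviation $\sigma\le1$ to each coordinate. With high probability, and for all labelings of the perturbed points at once, the Fischer-Burmeister Newton iteration reaches residual $\varepsilon$ from the origin in $\mathrm{poly}(f,\nu,1/\nu,1/\sigma,\log m)\cdot\log\log(1/\varepsilon)$ steps, where $\nu$ is the weight on the misclassification error. The Newton directions are unchanged. The step lengths come from a nonmonotone backtracking rule that tries full steps first and needs no knowledge of $\sigma$. Nothing is assumed about margins, class sizes or strict complementarity. A complementary result treats arbitrary bounded features with independently noisy labels. In that case the ordinary Armijo rule halves the residual in a number of steps polylogarithmic in $m$, both from the origin and after a restart.

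## 1. Introduction

A support vector machine fits a hyperplane to $m$ labeled observations, each having $f$ features. When the misclassification error is measured in the two-norm, the optimality conditions form a linear complementarity problem with one side constraint. Ferris and Munson [7] solved this problem by the semismooth Newton method [4] based on the Fischer-Burmeister function [8], and proved global convergence at an eventually Q-quadratic rate. Their experiments showed much more. On a randomly generated data set, ten linear systems sufficed for every size tested between one million and sixty million observations. The convergence theory does not account for this behavior. Neither do estimates based on the condition number of the complementarity problem, since that number can grow linearly in $m$.

The purpose of this paper is to show that a very weak dependence on $m$ is a property of the Fischer-Burmeister iteration near *every* data set. The setting is the smoothed analysis of Spielman and Teng [18]. An adversary places $m$ points in the unit ball, and each coordinate receives Gaussian noise of standard deviation $\sigma\le1$. The adversary then inspects the result and chooses the labels, using both classes. The main result, Corollary 1, states that with probability at least $1-\eta$ the method, started at the origin, reaches residual $\varepsilon$ after

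$$\mathrm{poly}\big(f,\nu,1/\nu,1/\sigma,\log(m/\eta)\big)\cdot\log\log(1/\varepsilon)$$

Newton steps in exact arithmetic. Because the labels are chosen last, the classes may be separable with a vanishing margin, or one class may be a single point.

The linear systems are exactly those of [7]. The Armijo linesearch is replaced by a rule that backtracks over runs of steps, in the spirit of the watchdog and nonmonotone techniques of [3, 6]. If the noise is in the labels and the features are arbitrary but bounded, Theorem 5 gives a linear rate for the Armijo rule itself.

Several earlier results are related. Newton methods on the primal problem terminate finitely [11, 13], but the proofs rest on the finiteness of the number of active sets. Global rates for regularized semismooth methods [1] involve smoothness and growth constants of the objective. Mesh independence [9] and semilocal results [16] require a starting point near the solution or a small residual. Hough and Vavasis [10] analyze first-order methods under assumptions on the layout of the two classes. Smoothed bounds are known for the simplex method [18, 20], the perceptron [2] and interior-point methods [5], and Vershynin's bound [20] is polylogarithmic in the number of constraints. Perturbed features with adversarial labels have been studied in online learning [15].

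No earlier smoothed analysis of the Fischer-Burmeister method is known to the author. Other algorithms, such as cutting-plane methods and the weighted path-following method of [12] for linear programs, have iteration bounds polylogarithmic in $m$ without any perturbation. The contribution here is a bound of this form for the semismooth iteration, not a smaller operation count for the problem.

The proof has three ingredients. First, distances are measured in a local norm attached to the slab between the two bounding hyperplanes, much as local norms are used for barrier methods [14]. Second, the linear relations among the dual iterates keep the Newton direction short in this norm throughout a region that the iteration does not leave. Third, progress is measured by a residual weighted with the unknown solution.

Section 2 states the problem and a label-free regularity condition on the observations. Section 3 presents the algorithm and bounds its iteration count on regular data. Section 4 proves that perturbed data are regular, and then treats noisy labels and restarts.

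## 2. Support vector machines

Let $a_1,\dots,a_m\in\Re^f$ be the rows of $A$, and let $D$ be the diagonal matrix of the labels $d_i\in\{\pm1\}$. Both labels are assumed to occur. The Euclidean norm is written $|\cdot|$, and $t_+=\max(t,0)$. For $z=(w,\gamma)\in\Re^{f+1}$ define

$$h_z(a):=a^Tw-\gamma,\qquad r_i(z):=1-d_ih_z(a_i).$$

Given $\nu>0$, the support vector machine minimizes $\frac12|w|^2+\frac\nu2\sum_i(r_i(z))_+^2$. With $e$ the vector of ones, the optimality conditions of its dual are

$$0\le F(x,\gamma):=\big(\tfrac1\nu I+DAA^TD\big)x-De\gamma-e\ \perp\ x\ge0,\qquad e^TDx=0. \tag{1}$$

This system has a unique solution $u^*=(x^*,\gamma^*)$ [7, Theorem 1]. An asterisk always denotes a quantity evaluated there.

With any point $u=(x,\gamma)$ associate

$$y=x/\nu,\qquad w=A^TDx,\qquad z=(w,\gamma),\qquad r_i=r_i(z).$$

Then $F_i=y_i-r_i$ and $y_i^*=(r_i^*)_+$. Call $u$ *balanced* if $e^TDx=0$. A balanced point satisfies

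$$\sum_i y_id_ih_v(a_i)=\frac1\nu w^Tv_w\qquad\text{for all }v=(v_w,v_\gamma)\in\Re^{f+1}. \tag{2}$$

This identity is linear in $u$, so it also applies to a difference of balanced points.

Choose $R\ge2$ such that all observations lie in $B:=\{a:|(a,1)|\le R\}$. Since $B$ contains the unit ball, and $|v_\gamma|\le|h_v(a)|+R|v_w|$ on $B$,

$$|v|\le\max_{B}|h_v|\le R|v|,\qquad |v|^2\le3R^2\big(|v_w|^2+h_v(a)^2\big)\quad(a\in B). \tag{3}$$

Let $z^\pm=(0,\mp1)$ be the two classifiers with $h\equiv\pm1$, and put

$$s(z):=\min_\pm|z-z^\pm|,\qquad \kappa(z):=\min\{1,s(z)\},$$
$$Y_z(a):=1-|h_z(a)|,\qquad \omega_z(a):=\kappa(z)+|Y_z(a)|.$$

The set where $Y_z>0$ is the slab between the bounding hyperplanes. Whatever the label, $r_i(z)\ge Y_z(a_i)$ and $|r_i(z)|\ge|Y_z(a_i)|$, with $r_i(z)=Y_z(a_i)$ when $r_i(z)\le0$. Moreover, $|Y_z|=\min_\pm|h_{z-z^\pm}|\le Rs(z)$ on $B$.

For $z\ne z^\pm$ define the local norm

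$$\|v\|_z:=\max_{a\in B}\frac{|h_v(a)|}{\omega_z(a)}.$$

It follows from (3) that

$$\kappa(z)\|v\|_z\le R|v|,\qquad |v|\le2Rs(z)\|v\|_z. \tag{4}$$

Given a parameter $K\ge R$, let

$$N(z):=\mathbf{card}\{i:Y_z(a_i)\ge-\kappa(z)/K\},\qquad E(z):=(N(z)+1)\kappa(z)^2.$$

Index $i$ is *near* for $z$ if $|Y_z(a_i)|<\kappa(z)/K$, and *far* otherwise. There are at most $N(z)$ near indices, and each has $\omega_z(a_i)\le2\kappa(z)$.

**Proposition 1.** *Let $z\neq z^\pm$, let $z'$ be arbitrary, and put $\delta=\|z'-z\|_z$.*

*a. $|\omega_{z'}-\omega_z|\le3R\delta\,\omega_z$ on $B$.*

*b. If $\delta\le1/(6K)$ and $i$ is far for $z$, then $r_i(z')$ has the sign of $r_i(z)$, and $|r_i(z')|\ge\omega_z(a_i)/(3K)$.*

*Proof.* By (4), $|s(z')-s(z)|\le2R\delta s(z)$, and hence $|\kappa(z')-\kappa(z)|\le2R\delta\kappa(z)$. Also $|Y_{z'}-Y_z|\le|h_{z'-z}|\le\delta\omega_z$. This gives part a. A far index has $\omega_z(a_i)\le2K|Y_z(a_i)|$. Therefore $|r_i(z')-r_i(z)|\le|Y_z(a_i)|/3$, and part b follows from $|r_i(z)|\ge|Y_z(a_i)|$. □

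**Definition 1 (Regular data).** *The observations $a_1,\dots,a_m\in B$ are $K$-regular if the following hold for all $z\ne z^\pm$ and $v\ne0$.*

*(R1) At least $N(z)/K-K$ indices satisfy both $Y_z(a_i)\ge\kappa(z)/K$ and $|h_v(a_i)|\ge\kappa(z)\|v\|_z/K$.*

*(R2) At most $K$ indices satisfy $|h_v(a_i)|\le|v|/m$.*

The first condition says that the observations in a well-populated slab are spread through it. Neither condition involves the labels. Both persist when $K$ is increased, and both hold trivially when $K\ge m$.

Put $\lambda:=\max\{\nu,1/\nu\}$. In Section 3.3 the observations are assumed to be $K$-regular with $K\ge\max\{R,\lambda,\ln m\}$. The notation $X\lesssim X'$ means that $X\le K^CX'$ for an absolute constant $C$. In particular, the hidden factor never depends on a step length.

## 3. Algorithm

### 3.1. Basic semismooth method

The Fischer-Burmeister function is $\phi(p):=p_1+p_2-|p|$ for $p\in\Re^2$. Problem (1) is equivalent to $\Phi(u)=0$, where $\Phi_i(u)=\phi(x_i,F_i)$ for $i\le m$ and $\Phi_{m+1}(u)=e^TDx$.

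For a pair $p=(x_i,F_i)$ let $n=p/|p|$. When $p=0$, take $n=(\frac12,\frac12)$, as in the code of [7]. Put $(\mu_a,\mu_b)=(1,1)-n$, so that $\phi(p)=\mu_ap_1+\mu_bp_2$. The Newton point $\hat u$ is then defined by

$$\mu_a\hat x_i+\mu_bF_i(\hat u)=0\quad(i=1,\dots,m),\qquad e^TD\hat x=0, \tag{5}$$

where each row has its own $\mu_a$ and $\mu_b$. This system is uniquely solvable at every $u$ [7, Theorem 6]. A *Newton step of length* $\alpha\in(0,1]$ replaces $u$ by $u+\alpha(\hat u-u)$. A hat denotes a quantity evaluated at $\hat u$.

**Algorithm 1 (Newton Method with Backtracking over Runs)**

0. *(Initialization) Let a tolerance $\varepsilon$ and an integer $M\ge1$ be given. Set $u=0$.*
1. *(Termination) If $\|\Phi(u)\|_\infty\le\varepsilon$, stop. Otherwise set $j=0$.*
2. *(Run) Starting at $u$, take up to $M4^j$ successive Newton steps of length $2^{-j}$. As soon as an iterate $u'$ has $\|\Phi(u')\|_\infty\le\frac12\|\Phi(u)\|_\infty$, set $u=u'$ and go to 1.*
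3. *(Backtracking) Discard the run, increase $j$ by one, and go to 2.*

The work between two visits to step 1 is called a *stage*. All iteration counts below include the discarded steps. As long as full steps halve the residual within every $M$ iterations, Algorithm 1 is the undamped method. Only full steps were taken in the experiments of [7].

### 3.2. Fischer-Burmeister function

This subsection concerns a single index, which is omitted from the notation. Thus $p=(\nu y,y-r)$. Define

$$c:=-\phi(p),\qquad q:=r_+-y,\qquad \theta:=\frac{\mu_b}{\nu\mu_a+\mu_b}\in[0,1],\qquad g:=\theta r-y.$$

The numbers $c$ and $q$ have the same sign. Equation (5) reads $\hat y=\theta\hat r$. With $\Delta y=\hat y-y$ and $\Delta r=\hat r-r$, it becomes

$$\Delta y=\theta\,\Delta r+g. \tag{6}$$

Part a of the next proposition is a form of the known equivalence between $\phi$ and the minimum function [19].

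**Proposition 2.** *Suppose that $c\ge0$.*

*a. $q/\lambda\le c\le4\lambda q$ and $0\le g\le2\lambda c$.*

*b. If $r>0$, then $\theta\ge1/(3\lambda)$.*

*c. If $c\le2$ and $r\ge3/2$, then $y\ge1/(4\lambda)$, and hence $c\le8\lambda y$.*

*Proof.* Let $-t\le0$ be the smaller component of $p$ and $t'\ge-t$ the other. Then $c=t+(\sqrt{t^2+t'^2}-t')\in[t,4t]$. Since $t=\max(-\nu y,r-y)$ and $q=\max(-y,r-y)$, we have $q/\lambda\le t\le\lambda q$. Next, $c=(\nu\mu_a+\mu_b)g$ and $\mu_a+\mu_b\ge2-\sqrt2>\frac12$. This proves part a.

If $r>0$, then $p\ne0$ and $p_2=-q\le0$. Thus $\mu_b\ge1$ and $\mu_a\le2$, which gives part b.

For fixed $r>0$, the number $c$ is a decreasing function of $y$ with slope $-(\nu\mu_a+\mu_b)\ge-4\lambda$. Its value at $y=0$ is $2r$, which is at least $3$ when $r\ge3/2$. Part c follows. □

**Proposition 3.** *Suppose that $c\ge0$, and let $c(\alpha)$ be its value after a Newton step of length $\alpha$. Then $c(\alpha)\ge0$, and the following hold.*

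*a. If $\alpha\le1/(225\lambda^4)$, then $c(\alpha)^2\le(1-\alpha)c^2+14\alpha^2\lambda^2(\Delta r)^2$.*

*b. If $r\ne0$, $|\Delta r|\le\Lambda|r|$ with $\Lambda\ge1$, and $\alpha\le1/(400\Lambda^2\lambda^6)$, then $c(\alpha)\le(1-\alpha/2)c$.*

*Proof.* Let $\Delta p=\hat p-p$ and $p(\alpha)=p+\alpha\Delta p$. By (5),

$$c(\alpha)=(1-\alpha)c+\chi,\qquad \chi:=|p(\alpha)|-n^Tp(\alpha)\ge0.$$

By (6) and Proposition 2a, $|\Delta p|\le\lambda|\Delta r|+4\lambda^2c$. Also $c\le3|p|$.

The triangle inequality gives $\chi\le2\alpha|\Delta p|$. When $p\neq0$, the inequality $|p(\alpha)|\le(|p(\alpha)|^2+|p|^2)/(2|p|)$ gives $\chi\le\alpha^2|\Delta p|^2/(2|p|)$. When $p=0$, we have $c=0$. In both cases $2c\chi+\chi^2\le7\alpha^2|\Delta p|^2$, so

$$c(\alpha)^2\le\big((1-\alpha)^2+224\alpha^2\lambda^4\big)c^2+14\alpha^2\lambda^2(\Delta r)^2.$$

This proves part a.

For part b, note that $0<|r|\le2\lambda|p|$. Hence $|\Delta p|\le14\Lambda\lambda^2|p|$, and $n^Tp(\alpha)\ge|p|/2$. Since $\hat p=\hat r\,(\nu\theta,\theta-1)$, the determinant of $p$ and $\hat p$ equals $\nu\hat rg$. The component of $p(\alpha)$ orthogonal to $n$ therefore has length

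$$t=\alpha\nu|\hat r|g/|p|\le8\alpha\Lambda\lambda^3c.$$

Consequently,

$$\chi\le\frac{t^2}{2n^Tp(\alpha)}\le\frac{t^2}{|p|}\le192\alpha^2\Lambda^2\lambda^6c\le\frac{\alpha c}2.\qquad\square$$

Part b has no additive error. This allows an arbitrarily large number of far observations to be handled together.

### 3.3. Support vector machine specialization

Call $u$ *admissible* if it is balanced and $c_i\ge0$ for all $i$. Newton steps preserve admissibility by Proposition 3. At an admissible point, $\|\Phi(u)\|_\infty=\|c\|_\infty$. Define

$$\Omega:=\{u\text{ admissible}:\|c\|_\infty\le2\}.$$

This region contains $u^*$. It also contains the origin, where every $c_i=2$.

At an admissible point *some $r_i$ is positive*. Otherwise every $y_i=-q_i\le0$, and (2) with $v=z$ gives

$$\sum_iy_i(1-r_i)=|w|^2/\nu, \tag{7}$$

which forces $w=0$. But then $r_i=1+d_i\gamma$ is positive for one of the two labels, a contradiction. In particular $y^*\ne0$, and by balance each class contains an index with $r_i^*>0$.

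The first estimate shows that, in $\Omega$, the weighted residual of all the observations is controlled by the number in or near the slab.

**Proposition 4.** *If $u\in\Omega$, then $\kappa(z)\ge1/(4\lambda Rm)$ and $\sum_ic_i\,\omega_z(a_i)\lesssim E(z)$.*

*Proof.* Write $\omega_i=\omega_z(a_i)$ and omit the argument $z$ elsewhere.

Suppose first that $s\ge1/(2R)$, and consider the terms of (7).

- If $r_i\le0$, then $\omega_i\le1-r_i$ and $y_i=-q_i$. The term is at most $-c_i\omega_i/(4\lambda)$.
- If $r_i\ge2$, then $\omega_i\le r_i-1$. By Proposition 2c the term is at most $-c_i\omega_i/(8\lambda)$.
- At most $N$ indices have $0<r_i<2$. For these, $|y_i|\le2\lambda$, so the term is at most $2\lambda$. Also $c_i\omega_i\le4$.

The sum in (7) is nonnegative. Hence $\sum_ic_i\omega_i\le20\lambda^2N$, and both claims follow from $\kappa\ge1/(2R)$.

Now suppose that $\kappa=s<1/(2R)$. By symmetry, assume $s=|z-z^+|$. Every negative observation has $r_i\ge3/2$, and every positive observation has $r_i=Y_z(a_i)\le R\kappa$. Balance gives

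$$\sum_{d_i=-1}y_i+\sum_{d_i=1}q_i=\sum_{d_i=1}(r_i)_+\le NR\kappa.$$

By Proposition 2 the left side is at least $1/(4\lambda)$, and at least $\sum_ic_i/(8\lambda)$. Since $\omega_i\le2R\kappa$, both claims follow again. □

Let $u$ be admissible and put $v=\hat z-z$, so that $\Delta r_i=-d_ih_v(a_i)$. Applying (2) to $\hat u-u$ and using (6) yields

$$\sum_i\theta_i(\Delta r_i)^2+|v_w|^2/\nu=-\sum_ig_i\Delta r_i.$$

By Proposition 2, therefore,

$$|v_w|^2+\sum_{r_i>0}h_v(a_i)^2\le6\lambda^2\sum_ic_i|h_v(a_i)|. \tag{8}$$

**Proposition 5.** *Let $u\in\Omega$ and $v=\hat z-z$. If $\bar z\ne z^\pm$ and $\|z-\bar z\|_{\bar z}\le1/(6K)$, then*

$$\|v\|_{\bar z}\lesssim\frac1{E(\bar z)}\sum_ic_i\,\omega_{\bar z}(a_i).$$

*In particular, there is a number $V$ with $1\le V\lesssim1$ such that $\|v\|_z\le V$ throughout $\Omega$.*

*Proof.* The right side of (8) is at most $6\lambda^2\|v\|_{\bar z}\sum_ic_i\omega_{\bar z}(a_i)$. It suffices to show that the left side is $\gtrsim E(\bar z)\|v\|_{\bar z}^2$.

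If $N(\bar z)\ge2K^2$, then (R1) supplies at least $N(\bar z)/(2K)$ indices with $|h_v(a_i)|\ge\kappa(\bar z)\|v\|_{\bar z}/K$. They are far for $\bar z$ and have $r_i(\bar z)>0$, so $r_i(z)>0$ by Proposition 1b.

If $N(\bar z)<2K^2$, then $E(\bar z)\|v\|_{\bar z}^2\lesssim|v|^2$ by (4). Now apply (3) at an index with $r_i>0$.

The last assertion follows by taking $\bar z=z$ and using Proposition 4. □

Progress will be measured by

$$\Psi(u):=\sum_ic_i(c_i+\omega_i^*),\qquad \omega_i^*:=\omega_{z^*}(a_i).$$

This function appears only in the analysis.

**Proposition 6.** *Let $u\in\Omega$ and $\delta=\|z^*-z\|_z$. Then*

$$E(z)\,\delta\min\{1,\delta\}\lesssim\Psi(u),\qquad |z-z^*|\lesssim m\|c\|_\infty.$$

*Proof.* Put $t_i=(r_i)_+-(r_i^*)_+$, so that $y_i-y_i^*=t_i-q_i$. Applying (2) to $u-u^*$ with $v=z-z^*$ gives

$$Q:=\sum_it_i(r_i-r_i^*)+\frac{|w-w^*|^2}\nu=\sum_iq_i(r_i-r_i^*). \tag{9}$$

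Here $t_i(r_i-r_i^*)\ge t_i^2$, and $r_i-r_i^*\le t_i+(-r_i^*)_+\le t_i+\omega_i^*$. Thus

$$Q\le\tfrac12\sum_iq_i^2+\tfrac12Q+\sum_iq_i\omega_i^*,$$

and so $Q\le2\lambda^2\Psi(u)$.

Choose $i$ with $r_i^*>0$ and $d_i(\gamma-\gamma^*)\ge0$. Then

$$|\gamma-\gamma^*|-R|w-w^*|\le r_i-r_i^*\le t_i\le\sqrt Q.$$

Together with $|w-w^*|^2\le\nu Q$, this gives $|z-z^*|^2\lesssim Q$. The right side of (9) is at most $m\lambda R\|c\|_\infty|z-z^*|$, which proves the second claim.

If $N(z)<2K^2$, then $E(z)\delta^2\lesssim|z-z^*|^2\lesssim Q$ by (4). Otherwise (R1) supplies at least $N(z)/(2K)$ indices with $r_i\ge\kappa(z)/K$ and $|r_i-r_i^*|\ge\kappa(z)\delta/K$. For each of them $|t_i|\ge\min\{r_i,|r_i-r_i^*|\}$, so each contributes at least $\kappa(z)^2\delta\min\{1,\delta\}/K^2$ to $Q$. The first claim follows in both cases. □

**Theorem 2.** *Let the observations be $K$-regular, with $K\ge\max\{R,\lambda,\ln m\}$. There are absolute constants $C_0$ and $C_1$ with the following property. If $u^0\in\Omega$ and $0<\alpha\le K^{-C_0}$, then the iterates $u^k$ produced by Newton steps of constant length $\alpha$ remain in $\Omega$, and*

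$$\|\Phi(u^k)\|_\infty\le K^{C_1}m^3\exp(-\alpha k/16)\,\|\Phi(u^0)\|_\infty.$$

*Proof.* Put $\Lambda=6KV$ and $\beta=1/(12KV)$. Take $C_0$ so large that $\alpha\le1/(400\Lambda^2\lambda^6)$. This ensures that $\alpha\le\beta$, that $14\alpha\lambda^2V^2\le1$, and that the step restrictions in Proposition 3 hold. The constant $C_0$ will be increased twice more.

*Invariance.* Consider one step from $u\in\Omega$. An index that is far for $z$ has $|\Delta r_i|\le V\omega_z(a_i)\le\Lambda|r_i|$, so $c_i$ does not increase. A near index has $|\Delta r_i|\le2V$, so

$$c_i(\alpha)^2\le4(1-\alpha)+56\alpha^2\lambda^2V^2\le4.$$

Hence all iterates lie in $\Omega$.

*One block of steps.* Let $T=\lfloor\beta/\alpha\rfloor$, so that $\beta/2\le\alpha T\le\beta$. In this part, $\kappa$, $N$, $E$, $\omega_i$, the local norm $\|\cdot\|$, and the words near and far all refer to $z^0$. Let $v^k=\hat z^k-z^k$.

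If $\|z^k-z^0\|\le1/(6K)$, then Proposition 1a gives $\|v^k\|\le2\|v^k\|_{z^k}\le2V$. By induction,

$$\|z^k-z^0\|\le2k\alpha V\le\frac1{6K}\quad(k\le T),\qquad U:=\max_{k<T}\|v^k\|\le2V.$$

For a far index, Proposition 1b gives $|\Delta r_i^k|\le2V\omega_i\le\Lambda|r_i^k|$. By Proposition 3b,

$$c_i^k\le(1-\alpha/2)^kc_i^0\qquad(k\le T). \tag{10}$$

For a near index, $|\Delta r_i^k|\le2\kappa U$. Put $\xi:=\sqrt{56\alpha}\,\lambda\kappa U$. Iterating Proposition 3a gives

$$(c_i^k)^2\le(1-\alpha)^k(c_i^0)^2+\xi^2,\qquad c_i^k\le(1-\alpha/2)^kc_i^0+\xi\qquad(k\le T). \tag{11}$$

Now apply Proposition 5 at each $u^k$ with $\bar z=z^0$. Using (10) and (11),

$$U\lesssim\frac1E\Big(\sum_ic_i^0\omega_i+2N\kappa\xi\Big)\lesssim\frac1E\sum_ic_i^0\omega_i+\sqrt\alpha\,U.$$

After an increase of $C_0$ the last term can be absorbed into the left side, leaving

$$EU\lesssim\sum_ic_i^0\omega_i. \tag{12}$$

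Let $\delta=\|z^*-z^0\|$. We claim that

$$EU(1+\delta)\lesssim\Psi(u^0). \tag{13}$$

If $\delta\le1/(6K)$, then $\omega_i\le2\omega_i^*$ by Proposition 1a, and (13) follows from (12). If $\delta>1/(6K)$, then $U(1+\delta)\lesssim\delta\min\{1,\delta\}$, and (13) follows from Proposition 6.

By Proposition 1a, a near index has $\omega_i^*\le2\kappa(1+3R\delta)$. Since $U\lesssim1$,

$$\sum_{i\text{ near}}(\xi^2+\xi\omega_i^*)\lesssim\sqrt\alpha\,EU(1+\delta)\lesssim\sqrt\alpha\,\Psi(u^0).$$

After a final increase of $C_0$, the left side is at most $\beta\Psi(u^0)/16$. Then (10) and (11) give

$$\Psi(u^k)\le\big((1-\alpha/2)^k+\beta/16\big)\Psi(u^0)\qquad(k\le T).$$

Since $(1-\alpha/2)^T\le\exp(-\beta/4)\le1-\beta/8$, it follows that $\Psi(u^T)\le\exp(-\alpha T/16)\Psi(u^0)$. Within the block, $\Psi(u^k)\le2\Psi(u^0)$.

*Conclusion.* The same argument applies to each later block. Hence $\Psi(u^k)\le3\exp(-\alpha k/16)\Psi(u^0)$ for all $k$.

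By (7), $|w^*|^2\le\nu m/4$. Since each class has an index with $r_i^*>0$, we also have $|\gamma^*|\le1+R|w^*|$. Thus $\omega_i^*\lesssim\sqrt m$, while $\omega_i^*\gtrsim1/m$ by Proposition 4. On $\Omega$, therefore,

$$\|c\|_\infty/m\lesssim\Psi\lesssim m^{3/2}\|c\|_\infty,$$

and the theorem follows. □

The next estimate concerns full steps. It does not assume strict complementarity.

**Proposition 7.** *Let $\rho_i=|r_i^*|$. If $u\in\Omega$, then*

$$\|\hat c\|_\infty\lesssim m^3\max_{i:\rho_i>0}\min\{\rho_i,\ \|c\|_\infty^2/\rho_i\}.$$

*Proof.* Put $\zeta_i=\theta_ir_i^*-y_i^*$, so that $\hat y_i-y_i^*=\theta_i(\hat r_i-r_i^*)+\zeta_i$. Applying (2) to $\hat u-u^*$ gives

$$\sum_i\theta_i(\hat r_i-r_i^*)^2+|\hat w-w^*|^2/\nu=-\sum_i\zeta_i(\hat r_i-r_i^*).$$

Some $\theta_i$ is at least $1/(3\lambda)$, so the left side is $\gtrsim|\hat z-z^*|^2$ by (3). Hence $|\hat z-z^*|\lesssim m\|\zeta\|_\infty$. Since $\phi$ is Lipschitz, $\|\hat c\|_\infty\lesssim m\|\zeta\|_\infty$.

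Because $\theta_i\in[0,1]$, we have $|\zeta_i|\le\rho_i$. Fix an index with $\rho_i>0$ and use the notation of Section 3.2. Then $|p^*|\ge\rho_i/\lambda$. From $\phi(p^*)=0$,

$$(\nu\mu_a+\mu_b)|\zeta_i|=|p^*|-n^Tp^*\le2|p-p^*|^2/|p^*|.$$

For $p\ne0$, the inequality holds because the middle expression is $\frac12|p^*||n-n^*|^2$ and $|n-n^*|\le2|p-p^*|/|p^*|$. For $p=0$ it is immediate.

Finally, $|y_i-y_i^*|\le|r_i-r_i^*|+q_i$, so Proposition 6 gives $|p-p^*|\lesssim m\|c\|_\infty$. Therefore $|\zeta_i|\lesssim m^2\|c\|_\infty^2/\rho_i$. □

**Theorem 3.** *Let the observations be $K$-regular, with $K\ge\max\{R,\lambda,\ln m\}$. For $0<\varepsilon\le1/4$, Algorithm 1 stops after at most $MK^{C}\log_2\log_2(1/\varepsilon)$ Newton steps, where $C$ is an absolute constant.*

*Proof.* All iterates are admissible, so every stage begins in $\Omega$. By Theorem 2, run $j$ succeeds once $2^j\ge K^{C_0}$ and $K^{C_1}m^3\exp(-2^j/16)\le\frac12$. Since $\ln m\le K$, each stage takes $\lesssim M$ steps. It remains to count the stages.

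Choose $\Gamma$, with $2\le\Gamma\lesssim m^3$, larger than both $m/\kappa(z^*)$ and the whole factor multiplying the maximum in Proposition 7. Each $\rho_i$ equals $|h_{z^*-z^+}(a_i)|$ or $|h_{z^*-z^-}(a_i)|$. By (R2), at most $2K$ of them are smaller than $1/\Gamma$. These values cut $(0,1/\Gamma]$ into at most $2K+1$ intervals $(\rho',\rho]$.

Let $t$ denote the residual at the start of a stage. It is at least halved from one stage to the next. Hence $O(\log\Gamma)$ stages have $t>1/\Gamma$. Among the stages with $t$ in a fixed interval $(\rho',\rho]$, all but $O(\log\Gamma)$ satisfy

$$2\Gamma\rho'\le t\le\rho/(2\Gamma). \tag{14}$$

No $\rho_i$ lies strictly between $\rho'$ and $\rho$. In a stage satisfying (14), the first full step therefore gives a residual of at most

$$\Gamma\max\{\rho',t^2/\rho\}\le t/2,$$

and it is accepted. If the new residual $t'$ also satisfies (14), then $\Gamma t'/\rho\le(\Gamma t/\rho)^2$.

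Since $t\le\Gamma t/\rho\le\frac12$, at most $1+\log_2\log_2(1/\varepsilon)$ stages satisfy (14) before the algorithm stops. Summing over the intervals and using $\log\Gamma\lesssim1$ completes the proof. □

Every data set is $K$-regular for large $K$. Algorithm 1 therefore terminates on all data. The argument for the interval with $\rho'=0$ shows that it eventually takes full steps and reduces the residual Q-quadratically.

## 4. Implementation and complexity results

By (2) and $\hat y_i=\theta_i\hat r_i$, the point $\hat z$ minimizes $|w|^2/\nu+\sum_i\theta_ir_i(z)^2$ over $z$. A Newton step thus requires one weighted least-squares solve in $f+1$ unknowns.

When the iteration starts at the origin, $y_i$ can be recomputed from $(a_i,d_i)$, the earlier points $\hat z$ and the step lengths. At the price of this recomputation, a step needs one read-only pass over the data and no vector of length $m$. The bound in Corollary 1 is therefore also a bound on the number of passes.

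Two Chernoff inequalities will be used. If $X$ is a sum of independent indicators with mean $\bar X$, then Markov's inequality applied to $\exp(\pm X)$ gives

$$\Pr[X\ge2\bar X+t]\le\exp(-t),\qquad \Pr[X\le\bar X/2-t]\le\exp(-t). \tag{15}$$

### 4.1. Perturbed features

**Proposition 8.** *Let $a$ be Gaussian with mean $\bar a$ and covariance $\sigma^2I$, where $|\bar a|\le1$ and $0<\sigma\le1$. Put $L=2R/\sigma^2$ and $\tau=\sigma/(400RL)$. For all $z\ne z^\pm$ and $v\neq0$, with $\kappa=\kappa(z)$,*

$$\Pr\big[Y_z(a)\ge\tau\kappa,\ |h_v(a)|\ge\tau\kappa\|v\|_z\big]\ \ge\ \tau\Pr\big[a\in B,\ Y_z(a)\ge-\tau\kappa\big].$$

*Proof.* Write $w=|w|w_0$ with $|w_0|=1$, and read $1/|w|$ as $\infty$ when $w=0$. The function $Y_z$ depends only on $t=w_0^Ta$, through $Y(t)=1-\big||w|t-\gamma\big|$. The density $\varrho$ of $t$ satisfies $|(\ln\varrho)'|\le L$ on $[-R-1,R+1]$.

Define

$$\ell=\tfrac12\min\{1/L,1/|w|\},\qquad J=\{t\in[-R,R]:Y(t)\ge-\tau\kappa\}.$$

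We may assume that $J$ is nonempty. Let $t_0$ maximize $\varrho$ on $J$. The length of $J$ is at most $\min\{2R,4/|w|\}\le4RL\ell$. Hence the probability on the right side of the claim is at most $4RL\ell\varrho(t_0)$.

The interval $J'=\{t:Y(t)\ge\tau\kappa\}$ is within distance $1/(2L)$ of $t_0$. Indeed, if $|w|\ge\kappa/(4R)$, the distance is at most $2\tau\kappa/|w|\le8R\tau$. If $|w|<\kappa/(4R)$, then

$$|Y(t_0)|\ge\big|1-|\gamma|\big|-R|w|\ge s(z)-(R+1)|w|>\kappa/2,$$

so that $t_0\in J'$.

The length of $J'$ is at least $\ell$. It therefore contains an interval $I$ of length $\ell$ whose points are all within $1/L$ of $t_0$. On $I$ we have $\varrho\ge\varrho(t_0)/3$.

Let $t_1$ be the midpoint of $I$, and write

$$h_v(a)=b_0+b_1(t-t_1)+v_\perp^Ta,\qquad G:=|b_0|+|b_1|\ell+|v_\perp|,$$

where $v_\perp$ is orthogonal to $w_0$. For $a\in B$ we have $|t-t_1|\le3R$ and $|w||t-t_1|\le2+|Y(t)|$. Thus

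$$\kappa|t-t_1|/\omega_z(a)\le\min\{3R,2/|w|\}\le6RL\ell,$$

and consequently $\kappa\|v\|_z\le6RL\,G$.

Conditional on $t$, the variable $h_v(a)$ is Gaussian with standard deviation $\sigma|v_\perp|$ and mean $\mu(t)=b_0+b_1(t-t_1)+v_\perp^T\bar a$. On one of the two outer quarters of $I$,

$$|\mu(t)|\ge|\mu(t_1)|+|b_1|\ell/4.$$

For such $t$, with conditional probability at least $1/7$,

$$|h_v(a)|\ge|\mu(t_1)|+|b_1|\ell/4+\sigma|v_\perp|\ge\sigma G/4\ge\tau\kappa\|v\|_z.$$

The second inequality uses $|b_0|\le|\mu(t_1)|+|v_\perp|$. The left side of the claim is therefore at least $\ell\varrho(t_0)/84$, which exceeds $\tau\cdot4RL\ell\varrho(t_0)$. □

**Theorem 4.** *Let $a_1,\dots,a_m$, $m\ge2$, be independent Gaussian vectors with means in the unit ball and covariance $\sigma^2I$, where $0<\sigma\le1$. Let $0<\eta\le1/2$. With probability at least $1-\eta$, they are $K$-regular for numbers $R\le K$ bounded by a polynomial in $f$, $1/\sigma$ and $\ln(m/\eta)$.*

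*Proof.* Take $R=2+\sqrt f+\sqrt{2\ln(2m/\eta)}$. The norm of a standard Gaussian vector exceeds $\sqrt f+t$ with probability at most $\exp(-t^2/2)$. Hence $\sum_i\Pr[a_i\notin B]\le\eta/2$.

Let $\mathcal S$ consist of the intersections of $B$ with at most three closed halfspaces. For $S\in\mathcal S$, let $X(S)$ be the number of observations in $S$, and let $\bar X(S)$ be its mean.

Within $B$, each halfspace has the form $b^Ta\le b'$ with $|b|=1$ and $|b'|\le R+1$. Choose a net of such pairs that approximates every function $b^Ta-b'$ on $B$ to within $\sigma/(3m)$. Shift the net halfspaces inward and outward by this amount. In this way each $S\in\mathcal S$ is bracketed as $S^-\subseteq S\subseteq S^+$ by sets from a fixed family of size $(Rm/\sigma)^{O(f)}$.

A slab of width $2\sigma/(3m)$ has Gaussian probability at most $1/(3m)$, so $\bar X(S^+)-\bar X(S^-)\le1$. By (15) and a union bound, with probability at least $1-\eta/2$,

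$$\bar X(S)/2-K_0\le X(S)\le2\bar X(S)+K_0\qquad\text{for all }S\in\mathcal S, \tag{16}$$

where $1\le K_0=O(f\log(Rm/(\sigma\eta)))$. Assume that (16) holds and that all observations lie in $B$. Put $K=4/\tau+3K_0$.

For (R1), let $S_0=B\cap\{Y_z\ge-\tau\kappa\}$, so that $N(z)\le X(S_0)$. The part of $B$ described on the left side of Proposition 8 is a disjoint union of two sets $S_1,S_2\in\mathcal S$, according to the sign of $h_v$. Summing that proposition over the observations gives $\bar X(S_1)+\bar X(S_2)\ge\tau\bar X(S_0)-1$. By (16),

$$X(S_1)+X(S_2)\ge\tau X(S_0)/4-3K_0\ge N(z)/K-K.$$

Since $\tau\ge1/K$, this proves (R1).

For (R2), let $|v|=1$ and $S=B\cap\{|h_v|\le1/m\}$. If $|v_w|\le1/(4R)$, then $|h_v|>1/2$ on $B$, and $S$ is empty. Otherwise $\bar X(S)\le4R/\sigma$, and (16) gives $X(S)\le K$. □

**Corollary 1.** *There is an absolute constant $C$ with the following property. Under the assumptions of Theorem 4, with probability at least $1-\eta$, Algorithm 1 stops after at most*

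$$M\left(\frac{f\,(\nu+1/\nu)\ln(m/\eta)}{\sigma}\right)^{C}\log_2\log_2(1/\varepsilon)$$

*Newton steps. The bound holds simultaneously for all labelings in which both classes occur, all $\nu>0$ and all $0<\varepsilon\le1/4$.*

*Proof.* The event in Theorem 4 does not involve the labels, $\nu$ or $\varepsilon$. Increase $K$ to at least $\max\{\lambda,\ln m\}$ and apply Theorem 3. □

### 4.2. Perturbed labels and restarts

Features that are integer valued, or that come from a low-rank factorization of a kernel matrix, are not covered by Corollary 1. For such data, noise in the labels can take the place of noise in the features. The argument is simpler, and the monotone linesearch of [7] can be kept.

Fix $\varsigma\in(0,1/4]$. The *Armijo iteration* always uses the Newton direction, and takes the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which

$$|\Phi(u+\alpha(\hat u-u))|^2\le(1-2\varsigma\alpha)|\Phi(u)|^2.$$

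**Theorem 5.** *Let $a_1,\dots,a_m\in B$ be arbitrary. Let the labels be independent, each taking either value with probability at least $\pi>0$, and let $0<\eta\le1/2$. Outside an event of probability $\eta$, the following holds whenever both classes occur. For every $\nu>0$ and every admissible starting point, the Armijo iteration at least halves $|\Phi|$ in every*

$$\varsigma^{-1}\big(fR\lambda\ln(m/\eta)/\pi\big)^C$$

*steps, where $C$ is an absolute constant.*

*Proof.* Halfspaces in $\Re^f$ have VC dimension $f+1$, so they cut at most $(m+1)^{f+1}$ subsets from $m$ points [17]. As $z$, $v$ and $t$ vary, there are therefore at most $(m+1)^{3(f+1)}$ sets of the form

$$I_\pm=\{i:\pm h_z(a_i)\le0,\ |h_v(a_i)|>t\}.$$

Put $K_0=\ln(2(m+1)^{3(f+1)}/\eta)$. By (15), with probability at least $1-\eta$, every such set $I$ contains at least $\frac\pi2\mathbf{card}(I)-K_0$ indices of each label.

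An index in $I_\pm$ with $d_i=\pm1$ has $r_i(z)\ge1$. Hence

$$\mathbf{card}\{i:r_i(z)>0,\ |h_v(a_i)|>t\}\ge\tfrac\pi2\,\mathbf{card}\{i:|h_v(a_i)|>t\}-2K_0.$$

Multiplying by $2t$ and integrating over $[0,R|v|]$ gives

$$\frac\pi2\sum_ih_v(a_i)^2\le\sum_{r_i(z)>0}h_v(a_i)^2+2K_0R^2|v|^2. \tag{17}$$

Let $\lesssim$ now refer to $K=\max\{R,\lambda,1/\pi,K_0\}$. At an admissible point, take $v=\hat z-z$. Neither (8) nor the existence of an index with $r_i>0$ used regularity. Combining (17), (3) and (8) gives $|\Delta r|^2\lesssim|c|\,|\Delta r|$, that is, $|\Delta r|\lesssim|c|$.

Summing Proposition 3a over the indices now shows that $|c(\alpha)|^2\le(1-\alpha/2)|c|^2$ for all $\alpha\le\alpha_0$, where $\alpha_0\gtrsim1$. The accepted step therefore has length at least $\alpha_0/2$, and it multiplies $|\Phi|^2$ by at most $1-\varsigma\alpha_0$. The new point is admissible, so the argument repeats. □

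The restart used in [7] extends an old solution by setting $x_i=0$ for the new observations. The resulting point is balanced. Its old components have $c_i=0$, and its new components have $c_i=2(r_i)_+$. It is therefore admissible, and Theorem 5 covers this restart as well as the start at the origin.

## 5. Conclusions

After a Gaussian perturbation of bounded features, the Fischer-Burmeister Newton method with backtracking over runs solves the two-norm support vector machine from the origin in a number of steps that is polylogarithmic in the number of observations and doubly logarithmic in the accuracy. One event of high probability gives this bound for every labeling. With noisy labels and arbitrary bounded features, the Armijo rule achieves a linear rate with the same weak dependence on $m$.

The bounds are polynomial in $f$, $\nu$, $1/\nu$ and the reciprocal of the noise level. Their degrees are large and have not been optimized. They explain why the iteration count can be almost insensitive to $m$, but they do not predict the count of ten reported in [7]. For perturbed features, nothing is claimed about the monotone Armijo rule or about starting points outside $\Omega$.
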